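\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of the Convergence Theorems for Ritz Pairs and
Refined Ritz Vectors of Quadratic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a quadratic eigenvalue problem with Hermitian positive definite leading
coefficient be projected onto subspaces whose angle with the eigenvector of a
simple eigenvalue tends to zero. Huang, Jia and Lin proved that some Ritz value
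converges to the eigenvalue, that its refined Ritz vector converges to the
eigenvector, and that its Ritz vector converges under a separation condition
but not in general. We give a shorter proof by evaluating the matrix polynomial
at the exact eigenvalue. The convergence of the Ritz value is then read off from
a determinant, and that of the refined Ritz vector from one chain of
inequalities. Neither argument uses a linearization, a backward perturbation or
an eigenvalue perturbation theorem. Both also apply to a multiple eigenvalue,
with the refined Ritz vector approaching the eigenspace. The three error bounds
of Huang, Jia and Lin, which are stated in terms of a linearization, are derived
from bounds that are at least as sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with projection methods for the quadratic eigenvalue problem
(QEP)
\begin{equation}\label{eq:qep}
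 T(\lambda)x\equiv(\lambda^2M+\lambda D+K)x=0,
\end{equation}
where $M,D,K\in\C^{n\times n}$ and $M$ is Hermitian positive definite. A
solution $(\lambda,x)$ with $x\ne0$ is an eigenpair. The eigenvalue $\lambda$ is
simple if it is a simple zero of $\det T$, in which case the null space of
$T(\lambda)$ is spanned by $x$. Applications and algorithms are surveyed in
\cite{TM}.

Let $Q\in\C^{n\times m}$ have orthonormal columns. The Rayleigh--Ritz method
replaces $T$ by
\[
 \wh T(\mu)=Q^HT(\mu)Q=\mu^2\wh M+\mu\wh D+\wh K .
\]
The $2m$ zeros of $\det\wh T$ are the Ritz values. If $\wh T(\mu_1)\hat x_1=0$
and $\|\hat x_1\|=1$, then $\tilde x_1=Q\hat x_1$ is a Ritz vector and
$(\mu_1,\tilde x_1)$ is a Ritz pair. A refined Ritz vector for $\mu_1$ is a
minimizer of $\|T(\mu_1)z\|$ over the unit vectors $z\in\spn\{Q\}$.

Positive definiteness is used only to ensure that $\wh M$ is nonsingular and
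$\|\wh M^{-1}\|\le\|M^{-1}\|$. As in \cite{HJL}, it may be replaced by any
uniform bound on $\|\wh M^{-1}\|$. Some hypothesis on the projected problem is
needed, because Shao \cite[Example 3]{Shao} has shown that Ritz values can fail
to converge even for a regular linear pencil.

Refined Ritz vectors were introduced by Jia \cite{Jia97}, and the convergence
theory for the standard eigenvalue problem is due to Jia and Stewart \cite{JS}.
Huang, Jia and Lin \cite{HJL} extended it to \eqref{eq:qep}. For a simple
eigenpair $(\lambda_1,x_1)$, they proved the following as the angle between
$x_1$ and $\spn\{Q\}$ tends to zero.
\begin{itemize}
\item[(a)] Some Ritz value $\mu_1$ converges to $\lambda_1$
 \cite[Theorem 2.1]{HJL}.
\item[(b)] Its Ritz vector converges to $x_1$ under a uniform separation
 condition, and may fail to converge otherwise
 \cite[Theorem 2.2 and Example 2.1]{HJL}.
\item[(c)] Its refined Ritz vector converges to $x_1$ with no further condition
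 \cite[Theorem 3.1]{HJL}.
\end{itemize}
Each assertion comes with an error bound; these are restated below as
\eqref{eq:hjl1}, \eqref{eq:hjl2} and \eqref{eq:hjl3}. For (a), the proof in
\cite{HJL} perturbs the three projected coefficients so that $\lambda_1$ becomes
an exact eigenvalue, linearizes, checks that the perturbed companion matrices
stay bounded, and invokes Elsner's theorem. For (b) and (c), four more lemmas
treat the linearized problem and move angles, subspaces and residuals between
$\C^n$ and $\C^{2n}$.

Several other works are close to ours. Hochstenbach and Sleijpen \cite{HS}
bounded the refined residual of a matrix polynomial without linearizing it.
Nakatsukasa and Tisseur \cite{NT} bounded the error of an approximate
eigenvector by its residual; see also \cite{Perez}. Jia and Zheng \cite{JZ}
studied simple eigenvalues of analytic problems, and Jia and Liu \cite{JL}
studied invariant pairs. These last two papers work with $T$ itself, but they
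too begin with a backward perturbation of the projected problem. The rates for
Ritz values in \cite{JZ} require further hypotheses on that problem.

Our proof starts from the fixed matrix $T(\lambda_1)$, which annihilates $x_1$
and therefore nearly annihilates a unit vector of $\spn\{Q\}$. Two consequences
follow at once. First, $\det\wh T(\lambda_1)$ is small, and up to the factor
$\det\wh M$ it is the product of the differences between $\lambda_1$ and the
Ritz values. This gives (a). Second, $T(\lambda_1)$ must nearly annihilate the
refined Ritz vector too, which therefore lies near its null space. This gives
(c). The linearization is needed only because the bounds of \cite{HJL}, and the
condition in (b), are expressed through it. One identity and one short lemma
suffice to recover them. The individual devices are elementary, and we indicate
their sources as they occur. No result of the papers above is used in the
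proofs.

Section~\ref{sec:ritz} proves (a) and (b), Section~\ref{sec:refined} proves (c),
and Section~\ref{sec:concl} contains concluding remarks. A reader interested
only in the convergence statements (a) and (c) needs just \eqref{eq:res0} and
Theorems~\ref{thm:value} and~\ref{thm:refined}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for
the smallest singular value, $G^H$ for the conjugate transpose of $G$, and $e_j$
for the $j$th coordinate vector. For a unit vector $z$, the sine of its angle
with a subspace is its distance from that subspace. Convergence of vectors means
that the angle tends to zero.

\section{Convergence of Ritz values and Ritz vectors}\label{sec:ritz}

From now on $(\lambda_1,x_1)$ is an eigenpair of \eqref{eq:qep} with
$\|x_1\|=1$, and $\theta_1<\pi/2$ is the angle between $x_1$ and $\spn\{Q\}$. We
do not require $\lambda_1$ to be nonzero, nor to be simple unless we say so. Put
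\[
 q=Q^Hx_1/\cos\theta_1 .
\]
The unit vector $Qq$ satisfies $x_1^HQq=\cos\theta_1$, so
$Qq=x_1\cos\theta_1+f$ with $\|f\|=\sin\theta_1$. Hence, for every $\mu\in\C$,
\begin{equation}\label{eq:res}
 \|T(\mu)Qq\|\le\|T(\mu)x_1\|+\|T(\mu)\|\sin\theta_1 ,
\end{equation}
and in particular
\begin{equation}\label{eq:res0}
 \|\wh T(\lambda_1)q\|\le\|T(\lambda_1)Qq\|\le\|T(\lambda_1)\|\sin\theta_1 .
\end{equation}
Residual estimates of this kind appear in \cite{HS,HJL,JZ}.

\begin{theorem}\label{thm:value}
A Ritz value $\mu_1$ nearest to $\lambda_1$ satisfies
\begin{equation}\label{eq:value}
 |\mu_1-\lambda_1|\le\bigl(\|\wh M^{-1}\|\,\|T(\lambda_1)\|\bigr)^{\frac12}
 (\sin\theta_1)^{\frac1{2m}} .
\end{equation}
\end{theorem}

\begin{proof}
The polynomial $\det(\wh M^{-1}\wh T(\mu))$ is monic, and its zeros are the Ritz
values $\mu_1,\dots,\mu_{2m}$. Let $F=\wh M^{-1}\wh T(\lambda_1)$. Since
$|\det F|$ is the product of the singular values of $F$, the smallest of which
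is at most $\|Fq\|$,
\begin{equation}\label{eq:det}
 |\mu_1-\lambda_1|^{2m}\le\prod_{j=1}^{2m}|\lambda_1-\mu_j|=|\det F|
 \le\|F\|^{m-1}\|Fq\| .
\end{equation}
By \eqref{eq:res0}, the right-hand side is at most
$(\|\wh M^{-1}\|\,\|T(\lambda_1)\|)^m\sin\theta_1$.
\end{proof}

As $\|\wh M^{-1}\|\le\|M^{-1}\|$ and $m\le n$, this proves (a), even if $m$
varies with the subspace. Bounding a distance to the spectrum by a determinant
is the idea behind Elsner's theorem \cite{Elsner}, which Papathanasiou and
Psarrakos \cite{PP} extended to matrix polynomials. Applied directly to
$\wh T(\lambda_1)$, the idea needs no second, perturbed problem.

To state the bounds of \cite{HJL}, let
\[
 A=\begin{bmatrix}-D&-K\\ I&0\end{bmatrix},\qquad
 B=\begin{bmatrix}M&0\\0&I\end{bmatrix},
\]
and form $\wh A,\wh B$ from $\wh M,\wh D,\wh K$ in the same way. These matrices
are tied to $T$ and $\wh T$ by the identity
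\begin{equation}\label{eq:lin}
 (A-\mu B)\begin{bmatrix}\mu z\\ z\end{bmatrix}
 =-\begin{bmatrix}T(\mu)z\\0\end{bmatrix}
\end{equation}
and its counterpart with hats. Theorem 2.1 of \cite{HJL} is the following
statement for one particular $\widetilde C$, namely the companion matrix of a
perturbed projected QEP chosen to have the eigenpair $(\lambda_1,q)$.

\begin{corollary}\label{cor:value}
Let $C=\wh B^{-1}\wh A$, and let $\widetilde C$ be any matrix with
$\widetilde Cw=\lambda_1w$ for
$w=\left[\begin{smallmatrix}\lambda_1q\\ q\end{smallmatrix}\right]$. Then a Ritz
value $\mu_1$ nearest to $\lambda_1$ satisfies
\begin{equation}\label{eq:hjl1}
 |\mu_1-\lambda_1|\le\bigl(\|C\|+\|\widetilde C\|\bigr)^{1-\frac1{2m}}
 \|C-\widetilde C\|^{\frac1{2m}} .
\end{equation}
\end{corollary}

\begin{proof}
Put $\nu=\|C\|+\|\widetilde C\|$. Since $|\lambda_1|\le\|\widetilde C\|$ and the
last block row of $C-\lambda_1I$ is $[I,\,-\lambda_1I]$, we have
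$\sqrt{1+|\lambda_1|^2}\le\|C-\lambda_1I\|\le\nu$. By \eqref{eq:lin},
$C-\lambda_1I$ maps
$\left[\begin{smallmatrix}\lambda_1z\\ z\end{smallmatrix}\right]$ to
$-\left[\begin{smallmatrix}Fz\\0\end{smallmatrix}\right]$. Thus $\|F\|\le\nu^2$
and $\|Fq\|=\|(C-\widetilde C)w\|\le\nu\|C-\widetilde C\|$. Insert these in
\eqref{eq:det}.
\end{proof}

We turn to Ritz vectors. Let
$v_1=\left[\begin{smallmatrix}\lambda_1x_1\\ x_1\end{smallmatrix}\right]$, so
that $Av_1=\lambda_1Bv_1$ and $Bv_1\ne0$. Let the columns of $X$ and $Y$ be
orthonormal bases of the orthogonal complements of $v_1$ and $Bv_1$,
respectively, and define
\[
 L=Y^HAX,\qquad N=Y^HBX,\qquad \sep(\mu,(L,N))=\sigma_{\min}(L-\mu N).
\]
The same construction for $\wh T$ and its eigenpair $(\mu_1,\hat x_1)$ gives
$\wh L$ and $\wh N$. These are the deflated pencils and the separation used in
\cite{HJL}.

The next lemma is essentially the quadratic case of the bound of Nakatsukasa and
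Tisseur \cite{NT} for the companion form. Without the square root, it is also
what Lemmas 2.2 and 2.3 of \cite{HJL} give together.

\begin{lemma}\label{lem:sep}
For every $\mu\in\C$ and every unit vector $z\in\C^n$,
\[
 \sqrt{1+|\mu|^2}\;\sep(\mu,(L,N))\,\sin\angle(x_1,z)\le\|T(\mu)z\| .
\]
\end{lemma}

\begin{proof}
Since $Y^HAv_1=Y^HBv_1=0$, we have $Y^H(A-\mu B)=(L-\mu N)X^H$. For
$w=\left[\begin{smallmatrix}\mu z\\ z\end{smallmatrix}\right]$, identity
\eqref{eq:lin} therefore gives
\[
 \|T(\mu)z\|\ge\|(L-\mu N)X^Hw\|\ge\sep(\mu,(L,N))\,\|X^Hw\| .
\]
Here $\|X^Hw\|$ is the distance from $w$ to $\spn\{v_1\}$. Both blocks of $v_1$
are multiples of $x_1$, so this distance is at least
$\sqrt{|\mu|^2+1}\,\sin\angle(x_1,z)$.
\end{proof}

\begin{theorem}\label{thm:vector}
Let $(\mu_1,\tilde x_1)$ be a Ritz pair with
$\hat s=\sep(\lambda_1,(\wh L,\wh N))>0$. Then
\begin{align}
 \sin\angle(x_1,\tilde x_1)
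 &\le\sin\theta_1
 \sqrt{1+\frac{\|T(\lambda_1)\|^2}{(1+|\lambda_1|^2)\,\hat s^2}}
 \label{eq:vector}\\
 &\le\sin\theta_1+
 \frac{|\lambda_1|^2\|M\|+|\lambda_1|\,\|D\|+\|K\|}{\hat s}\,\tan\theta_1 .
 \label{eq:hjl2}
\end{align}
\end{theorem}

\begin{proof}
From $x_1^H\tilde x_1=\cos\theta_1\,q^H\hat x_1$ we get
\[
 \sin^2\angle(x_1,\tilde x_1)
 =\sin^2\theta_1+\cos^2\theta_1\sin^2\angle(\hat x_1,q).
\]
Apply Lemma~\ref{lem:sep} to $\wh T$ and its eigenpair $(\mu_1,\hat x_1)$, with
$\mu=\lambda_1$ and $z=q$. Together with \eqref{eq:res0}, it gives
$\sqrt{1+|\lambda_1|^2}\,\hat s\,\sin\angle(\hat x_1,q)
\le\|T(\lambda_1)\|\sin\theta_1$, and \eqref{eq:vector} follows. For
\eqref{eq:hjl2}, use $\sqrt{1+t^2}\le1+t$ for $t\ge0$ and the triangle
inequality for $\|T(\lambda_1)\|$.
\end{proof}

Inequality \eqref{eq:hjl2} is Theorem 2.2 of \cite{HJL}, while \eqref{eq:vector}
has the form of Saad's bound for the standard problem; see \cite{Stewart}. The
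Ritz vector thus converges whenever $\hat s$ stays bounded away from zero. The
first example below shows that it need not converge in general, which completes
(b). The second shows that neither the exponent nor the constant in
\eqref{eq:value} can be improved. Both are quadratic versions of examples for
the standard problem; compare \cite[Examples 1 and 2]{Shao}.

\begin{example}\label{ex:fail}
For $0<\theta_1<\pi/2$, take
\[
 T(\mu)=(\mu^2-1)I-\begin{bmatrix}0&0&0\\0&0&1\\0&1&0\end{bmatrix},\qquad
 Q=\begin{bmatrix}\cos\theta_1&0\\0&1\\ \sin\theta_1&0\end{bmatrix}.
\]
The eigenvalue $\lambda_1=1$ is simple, $x_1=e_1$, and
\[
 \wh T(\mu)=(\mu^2-1)I-\sin\theta_1\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The Ritz values satisfy $\mu^2=1\pm\sin\theta_1$, and the Ritz vectors are
$Q(e_1\pm e_2)/\sqrt2$. However small $\theta_1$ is, each of them makes an angle
greater than $\pi/4$ with $x_1$.
\end{example}

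\begin{example}\label{ex:sharp}
Let $n=m+1$, $J=\sum_{j=1}^{m}e_je_{j+1}^H$ and
$T(\mu)=\mu^2I+\mu\,e_ne_1^H-J$. Then $\det T(\mu)=\mu^{2n}+\mu$, so
$\lambda_1=0$ is simple, with $x_1=e_1$ and $\|T(0)\|=1$. For
$Q=[e_1\cos\theta_1+e_n\sin\theta_1,\,e_2,\dots,e_m]$ we have $\wh M=I$ and
\[
 \det\wh T(\mu)=\mu^{2m}-\sin\theta_1\cos\theta_1\,(1-\mu^{2m-1}).
\]
As $\theta_1\to0$, all the Ritz values tend to zero, and hence they satisfy
$|\mu|^{2m}/\sin\theta_1\to1$. The ratio of the two sides of \eqref{eq:value}
therefore tends to one.
\end{example}

\section{Convergence of refined Ritz vectors}\label{sec:refined}

Example~\ref{ex:fail} shows that $\wh T(\lambda_1)$ can be small on vectors far
from $q$. The refined Ritz vector is controlled instead by $T(\lambda_1)$, which
does not depend on the subspace. The only property of a refined Ritz vector
$\tilde z_1$ that we use is
\begin{equation}\label{eq:min}
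 \|T(\mu_1)\tilde z_1\|\le\|T(\mu_1)Qq\| .
\end{equation}
In the next theorem we leave aside the case $T(\lambda_1)=0$, in which every
nonzero vector is an eigenvector.

\begin{theorem}\label{thm:refined}
Let $\mathcal N$ be the null space of $T(\lambda_1)\ne0$, and let $\sigma$ be
its smallest nonzero singular value. A refined Ritz vector $\tilde z_1$ for a
Ritz value $\mu_1$ satisfies
\begin{equation}\label{eq:refined}
 \sin\angle(\tilde z_1,\mathcal N)\le
 \frac{\|T(\lambda_1)\|\sin\theta_1+2\,\|T(\mu_1)-T(\lambda_1)\|}{\sigma} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=\|T(\mu_1)-T(\lambda_1)\|$. By the definition of $\sigma$ and by
\eqref{eq:min},
\[
 \sigma\sin\angle(\tilde z_1,\mathcal N)
 \le\|T(\lambda_1)\tilde z_1\|
 \le\|T(\mu_1)\tilde z_1\|+\delta
 \le\|T(\mu_1)Qq\|+\delta
 \le\|T(\lambda_1)Qq\|+2\delta .
\]
Now apply \eqref{eq:res0}.
\end{proof}

For the Ritz value of Theorem~\ref{thm:value}, the right-hand side of
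\eqref{eq:refined} tends to zero with $\theta_1$. If $\lambda_1$ is simple, then
$\mathcal N=\spn\{x_1\}$, and (c) is proved. If $\lambda_1$ is multiple, whether
defective or not, $\tilde z_1$ still approaches the eigenspace.

The closest earlier estimate that we know of is \cite[Theorem 3.1]{JZ}. In place
of $\sigma$, it has the smallest singular value of the compression of $T(\mu_1)$
to $x_1^\perp$. That number can tend to zero at a simple eigenvalue, as it does
in Example~\ref{ex:sharp}, whereas $\sigma$ is positive by definition.

It remains to obtain the bound of \cite{HJL} in terms of $\sep$. For this we
estimate the two sides of \eqref{eq:min} at $\mu_1$ itself.

\begin{theorem}\label{thm:refined2}
Let $\tilde z_1$ be a refined Ritz vector for a Ritz value $\mu_1$ with
$s=\sep(\mu_1,(L,N))>0$. Then
\begin{equation}\label{eq:refined2}
 \sin\angle(x_1,\tilde z_1)\le
 \frac{|\lambda_1-\mu_1|\bigl(|\lambda_1|\,\|B\|+\|A-\mu_1B\|\bigr)
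 +\|A-\mu_1B\|\sin\theta_1}{s} .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sep}, \eqref{eq:min} and \eqref{eq:res} give
\[
 \sqrt{1+|\mu_1|^2}\;s\,\sin\angle(x_1,\tilde z_1)
 \le\|T(\mu_1)x_1\|+\|T(\mu_1)\|\sin\theta_1 .
\]
By \eqref{eq:lin}, $\|T(\mu_1)\|\le\sqrt{1+|\mu_1|^2}\,\|A-\mu_1B\|$. Moreover,
since $T(\lambda_1)x_1=0$,
\[
 T(\mu_1)x_1=(\mu_1-\lambda_1)\bigl(\lambda_1M+(\mu_1M+D)\bigr)x_1 ,
\]
where $M$ is a block of $B$ and $-(\mu_1M+D)$ is a block of $A-\mu_1B$. Hence
$\|T(\mu_1)x_1\|\le|\lambda_1-\mu_1|(|\lambda_1|\,\|B\|+\|A-\mu_1B\|)$, and
\eqref{eq:refined2} follows.
\end{proof}

Comparing term by term, we see that \eqref{eq:refined2} implies
\begin{equation}\label{eq:hjl3}
 \sin\angle(x_1,\tilde z_1)\le
 \frac{\sqrt{1+|\lambda_1|^2}\,
 \bigl(|\lambda_1-\mu_1|(\|B\|+\|A-\mu_1B\|)+\|A-\mu_1B\|\sin\theta_1\bigr)}
 {s\cos\theta_1},
\end{equation}
which is Theorem 3.1 of \cite{HJL}. The inequality is stated there as a strict
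one. It is indeed strict if $\mu_1\ne\lambda_1$, because
$|\lambda_1|<\sqrt{1+|\lambda_1|^2}$, and if $\theta_1>0$, because
$\cos\theta_1<1$. In the remaining case both sides are zero.

Let us return to Example~\ref{ex:fail}. There $\sigma=\|T(\lambda_1)\|=1$, and
$\|T(\mu_1)-T(\lambda_1)\|=|\mu_1^2-1|=\sin\theta_1$. Theorem~\ref{thm:refined}
gives
\[
 \sin\angle(x_1,\tilde z_1)\le3\sin\theta_1 ,
\]
although no Ritz vector comes within $\pi/4$ of $x_1$.

\section{Conclusions}\label{sec:concl}

When $\|\wh M^{-1}\|$ is uniformly bounded, the convergence of a Ritz value and
of its refined Ritz vector follows from the residual estimate \eqref{eq:res0},
by a determinant in the first case and by the triangle inequality in the second.
With Lemma~\ref{lem:sep}, the same residual estimates give the conditional
convergence of the Ritz vector, and all three error bounds of \cite{HJL} are
recovered with their original constants.

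The proofs of Theorems~\ref{thm:value} and~\ref{thm:refined} do not depend on
the degree being two. They apply to a matrix polynomial of degree $d$ with
Hermitian positive definite leading coefficient $M$, once the exponents
$\frac12$ and $\frac1{2m}$ in \eqref{eq:value} are replaced by $\frac1d$ and
$\frac1{dm}$.

\end{document}
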